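# Causal Network Inference via Repeated Trials: The Minimax Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much data is needed to infer a sparse causal network when the data are divided among $K$ independent trials. Consider a node with at most $m$ parents and autoregressive order $p$ in a stationary Gaussian network of $N$ nodes. The task is to report no false connection and to find every connection whose conditional Granger causality is at least $F$. For large networks ($N\ge m^3$ and $p\log(2mp)=O(\log N)$), the necessary and sufficient total number of observations is, up to constants,

$$\frac1F\left(\log N+\frac{m^2p^2}{K}+\frac{(m\log N)^2}{K+m\log N}\right).$$

No assumption is made on incoherence, signal power, conditioning or mixing. The formula covers the whole range from one continuous record to independent samples. Trials help in two stages separated by a plateau, and the number of parents becomes irrelevant once $K$ reaches $m^2\log N$. As a by-product, the known condition-number-free sample bound for Gaussian graphical models is shown not to be tight.

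## I. Introduction

In many experiments, time series are recorded at $N$ nodes in order to learn which nodes drive which. The recordings often come in trials. In electrocorticography, for instance, a subject may perform one long task or repeat a short one many times.

A standard description of such data is the sparse multivariate autoregressive (MAR) model, called SMART by Bolstad, Van Veen and Nowak [1]. The signal $\mathbf x(t)\in\mathbb R^N$ is a zero-mean stationary Gaussian process, and node $i$ obeys

$$x_i(t)=\sum_{j\in\mathcal S_i\cup\{i\}}\ \sum_{r=1}^p a_{i,j}(r)\,x_j(t-r)+u_i(t).\tag{1}$$

The parent set $\mathcal S_i$ excludes $i$ and has at most $m$ elements. The innovation $u_i(t)$ has variance $\sigma^2>0$ and is independent of the past of the network.

It is shown in [1] that the group Lasso recovers $\mathcal S_i$ under six assumptions. The main one is that a false connection score stays below one, and it fails on some simple networks. The theorem also requires each row of the regression to come from a separate realization of the network, and the authors point out that real recordings do not have this form. Two questions remain. What limits recovery when the method is not prescribed? How much is lost when the rows are not independent?

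We answer both. Suppose $K$ independent trials are observed, each at times $t=1-p,\dots,\ell$, giving $n=K\ell$ regression rows. One continuous record has $K=1$, and the model of [1] has $\ell=1$. The strength of a connection from $j\ne i$ is its conditional Granger causality [2],

$$F_{j\to i}=\log\frac{\operatorname{Var}\big(x_i(t)\mid x_k(s):k\ne j,\ s<t\big)}{\sigma^2}.$$

We say that an estimate $\widehat{\mathcal S}_i$ *resolves strength $F$ with error $\delta$* if, for every process satisfying (1), with probability at least $1-\delta$,

$$\{j:F_{j\to i}\ge F\}\subseteq\widehat{\mathcal S}_i\subseteq\mathcal S_i .$$

When all connections have strength at least $F$, this is exact recovery.

Our main contribution is the formula in the abstract for the smallest $n$ at which this is possible. It involves only $N,m,p,K$ and $F$. Section II describes two procedures, one for few trials and one for many, and reviews earlier work. Section III states the sufficient and necessary conditions. Sections IV and V give consequences and examples. Proofs are in the appendices.

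## II. Graph Inference with Subset-Based Procedures

Fix node $i$. Let $\mathbf z(t)\in\mathbb R^{Np}$ stack the last $p$ values of all nodes, so that (1) reads $x_i(t)=\mathbf a^T\mathbf z(t)+u_i(t)$. For $\mathbf b\in\mathbb R^{Np}$, let $\mathbf b_j\in\mathbb R^p$ be the block of node $j$. The letters $C$ and $c$ denote positive universal constants whose values may change.

### A. Subset Comparison

Let $T$ range over the sets of at most $m$ nodes other than $i$. Let $\mathrm{RSS}(T)$ be the residual sum of squares when $x_i(t)$ is regressed on $p$ lags of $T\cup\{i\}$, using all $n$ rows. As in the self-connected estimator of [1], a node's own past is always included. Node $j$ is reported if

$$\widehat F_{j\to i}:=\log\frac{\min_{T\not\ni j}\mathrm{RSS}(T)}{\min_T\mathrm{RSS}(T)}>\lambda .$$

### B. Cross-Trial Balancing

With many trials, the error of the best subset fit can be corrected by weighting the trials against one another at each time step. Split the trials into two halves of size $K'=\lfloor K/2\rfloor$. Let $\mathcal V$ be the set of vectors supported on node $i$ and at most $2m$ other nodes, and fix a tolerance $\eta>0$.

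1. On the first half, compute the best subset fit $\hat{\mathbf a}$ and its mean squared residual $\hat\sigma^2$. Let $\|\mathbf b\|_*^2$ be the average of $(\mathbf b^T\mathbf z(1))^2$ over these trials, and put $\mathcal H=\operatorname{conv}\{\mathbf b\in\mathcal V:\|\mathbf b\|_*\le1\}$.

2. For $j\ne i$, form the compact, convex, symmetric set
$$\Theta_j=\{\boldsymbol\theta\in\mathbb R^p:\ \boldsymbol\theta^T\mathbf b_j\le\|\mathbf b\|_*+2\eta\ \text{ for all }\mathbf b\in\mathcal H\}.$$
Choose $\mathcal N_j\subseteq\Theta_j$ with $|\mathcal N_j|\le5^p$ and $\Theta_j\subseteq\mathcal N_j+\frac12\Theta_j$. The usual volume argument shows that such a net exists.

3. On the second half, let $\mathbf X_t$ be the $K'\times Np$ matrix with rows $\mathbf z(t)^T$, and let $\mathbf y_t$ collect the values $x_i(t)$. For $\boldsymbol\theta\in\mathcal N_j$ and each $t$, choose $\mathbf w_t$ in the unit ball of $\mathbb R^{K'}$ to minimize
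$$\sup_{\mathbf b\in\mathcal H}\big|\boldsymbol\theta^T\mathbf b_j-\mathbf w_t^T\mathbf X_t\mathbf b/\sqrt{K'}\big|.\tag{2}$$

4. Report $j$ if $\max_{\boldsymbol\theta\in\mathcal N_j}\hat g_j(\boldsymbol\theta)>\hat\sigma\sqrt\lambda$, where
$$\hat g_j(\boldsymbol\theta)=\boldsymbol\theta^T\hat{\mathbf a}_j+\frac1{\ell\sqrt{K'}}\sum_{t=1}^\ell\mathbf w_t^T(\mathbf y_t-\mathbf X_t\hat{\mathbf a}).$$

The weights $\mathbf w_t$ use no second-half data from time $t$ onward. Feedback from node $i$ into the network therefore causes no bias.

### C. Existing Results

Guarantees for Lasso-type estimates of MAR networks depend on incoherence or eigenvalue conditions and, for dependent rows, on stability margins or spectral bounds [1], [3]–[5]. Analyses of least squares that avoid mixing involve the growth of a Gramian instead [6]. For general predictable regressors, no nontrivial scale-invariant bound on overfitting exists in dimension two or more [7]. Lemma 1 below gives one for stationary Gaussian trials. Its proof starts from the method of mixtures [8].

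The closest work on trials is by Tu, Frostig and Soltanolkotabi [9]. They show that the prediction risk of low-dimensional regression reaches the independent-sample rate once the number of trajectories exceeds the dimension, and can be quadratic in the dimension before that. They do not consider sparsity or the detection of connections.

For Gaussian graphical models with independent samples, Misra, Vuffray and Lokhov [10] removed all conditioning assumptions by searching over subsets (see also [11]). They need $O(m\log N/\kappa^2)$ samples, where $\kappa$ is the smallest nonzero partial correlation. The lower bound in [12] is $\Omega(\log N/\kappa^2)$, and which bound is tight is listed as open in [13].

Cross-trial balancing builds on debiased estimation [14], [15], minimax balancing weights [16], and predictable weights for time series [17]. For independent samples and bounded eigenvalues, Cai and Guo [18] found the rate $n^{-1/2}+m\log N/n$ for a confidence interval on one coefficient. Our case $\ell=1$ is a version of that rate without eigenvalue bounds, and one of our lower bounds adapts their hidden sparse direction. Another draws on the explanation of spurious regression in [19].

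## III. Sample Complexity of Network Inference

Put $L=m\log N$ and $D=mp+L+\log(1/\delta)$, and define

$$\Psi_1=\frac{m^2p^2}K+mp\log(2mp)+D,\qquad \Psi_2=p+\log\frac N\delta+\frac{D^2}K .$$

**Theorem 1.** *There are universal constants $C_0,C_1,C$ with the following property. Let $N\ge2$, $0<F\le1$ and $0<\delta\le1/2$, and assume:*

1. ***Stationarity:*** *$\mathbf x(t)$ is a zero-mean stationary Gaussian process.*
2. ***Sparsity:*** *node $i$ satisfies (1) with $|\mathcal S_i|\le m$.*
3. ***Trials:*** *the $K$ trials are independent copies of the process.*

*Then:*

*(a) If $n\ge C\Psi_1/F$, subset comparison with $\lambda=C_1\Psi_1/n$ resolves strength $F$ with error $\delta$.*

*(b) If $K\ge CD$ and $n\ge C\Psi_2/F$, so does cross-trial balancing with $\eta=C_0\sqrt{D/K}$ and $\lambda=C_1\Psi_2/n$.*

*Proof:* See Appendices A and B.

The other nodes need not be sparse or autoregressive. They may be nearly collinear, have arbitrarily long memory, and receive feedback from node $i$. Neither procedure needs to know $F$. The next result shows that each term is needed, whatever the method.

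**Theorem 2.** *Let $m\ge2$, $N\ge m^3$, $\ell\ge p$ and $0<F\le1$. If some procedure resolves strength $F$ with error $1/3$, then*

$$nF\ge c\left(\log N+\frac{L^2}{K+L}\right).$$

*If $K\le mp/\log(2mp)$, then also $nF\ge c\,m^2p^2/K$. These bounds hold even for stable finite-order MAR networks in which every node has at most $m$ parents. Nodes other than $i$ may have order greater than $p$.*

*Proof:* See Appendix C.

Together the two theorems give the trade-off.

**Corollary 1.** *In the setting of Theorem 2, suppose $p\log(2mp)\le\alpha\log N$. Then, up to constants depending only on $\alpha$, strength $F$ can be resolved with error $1/3$ if and only if*

$$n\ \gtrsim\ \frac1F\left(\log N+\frac{m^2p^2}K+\frac{L^2}{K+L}\right).\tag{3}$$

*If every node satisfies (1), the same number of observations suffices for all nodes simultaneously.*

*Proof:* See Appendix D.

For any fixed order $p$, the condition on $\alpha$ follows from $N\ge m^3$.

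## IV. Network Recovery

### A. The Value of Trials

Hold the total amount of data $n$ fixed. By (3), the weakest resolvable connection passes through four regimes, whose boundaries are given up to constants.

| Number of trials | Weakest resolvable strength |
|---|---|
| $K\le mp^2/\log N$ | $m^2p^2/(Kn)$ |
| $mp^2/\log N\le K\le m\log N$ | $m\log N/n$ |
| $m\log N\le K\le m^2\log N$ | $(m\log N)^2/(Kn)$ |
| $K\ge m^2\log N$ | $\log N/n$ |

A single record thus needs order $(m^2p^2+m\log N)/F$ samples. In the second regime, more trials bring no gain. In the last, the problem is no harder than finding a single parent among white noise sources, and independent rows offer no further advantage.

### B. Recovery from Independent Samples

When $\ell=1$, Theorem 1(b) requires $n\gtrsim(p+\log(N/\delta))/F+D/\sqrt F$. This also applies to undirected models.

**Corollary 2.** *A Gaussian graphical model with degree at most $m$, whose nonzero partial correlations have magnitude at least $\kappa$, can be recovered exactly with probability at least $1-1/N$ from*

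$$C\left(\frac{\log N}{\kappa^2}+\frac{m\log N}{\kappa}\right)$$

*independent samples, whatever its condition number.*

*Proof:* See Appendix D.

This improves the bound of [10] by a factor of order $\min(m,1/\kappa)$. It matches the lower bound of [12] when $\kappa\le1/m$ and $N\ge2m$.

### C. Recovery of Known Networks

Strengths can be bounded from the coefficients alone. Consider a stable MAR model with lag matrices $\mathbf A_r$ and innovation covariance $\sigma^2\mathbf I$. Its spectral density $\mathbf f$ satisfies $[\mathbf f^{-1}]_{jj}\le\sigma^{-2}(1+\sum_r\|\mathbf A_r\mathbf e_j\|)^2$. By Cauchy–Schwarz, $\mathbf c^*\mathbf f\mathbf c\ge|c_j|^2/[\mathbf f^{-1}]_{jj}$ for every $\mathbf c$. Apply this to $\mathbf a^T\mathbf z(t)$ minus any filter of the nodes other than $j$, and integrate over frequency:

$$F_{j\to i}\ge\log\left(1+\frac{\|\mathbf a_j\|^2}{(1+\sum_r\|\mathbf A_r\mathbf e_j\|)^2}\right).\tag{4}$$

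Only the connections leaving node $j$ enter this bound.

### D. Normalization and Limitations

Rescaling the nodes changes the false connection score [1]. It changes neither $F_{j\to i}$ nor the guarantees above.

Both procedures range over $N^{O(m)}$ subsets and their constants are not optimized, so the results describe statistical limits only. The lower bounds use senders of order greater than $p$, and the term $L^2/(K+L)$ uses networks that also contain weak connections. We do not claim that (3) is sharp when all nodes share the order $p$, or when all connections are known to be strong.

## V. Example MAR Networks

In the parallel network of [1], node 2 drives four nodes, which all drive node 1. Every connection has four coefficients equal to $0.15$. The self-connection coefficients are $0.2$ at node 2 and $0.05$ elsewhere. The false connection score exceeds one for every group Lasso variant examined there, so those methods fail even with unlimited data. With equal innovation variances, (4) gives $F_{j\to i}\ge0.014$ for every connection. Theorem 1 therefore recovers the network, even from one record.

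Two other examples explain the terms of (3) that depend on $K$.

In the first, a node has $m-1$ very slow parents. Their lags can reproduce an arbitrary polynomial of degree about $mp/K$ in each trial. One more smooth parent is then invisible, even though its Granger causality is of order $m^2p^2/(Kn)$.

In the second, a slow sender is correlated with the target. Either it drives the target, or both are tied to an unknown sum of $m-1$ other slow nodes. A slow signal gives few independent looks per trial, so ruling out all $e^{\Theta(L)}$ such sums takes many trials or much data.

## VI. Conclusion

We have found the minimax sample complexity of sparse causal network inference as a function of the number of trials. Incoherence, bounded power, good conditioning and fast mixing are all unnecessary once connections are measured by their Granger causality. Dependence between rows does have a cost, which (3) gives up to constants and which disappears at about $m^2\log N$ trials. Whether these limits can be reached without searching over subsets remains open.

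## Appendix A: Proof for Subset Comparison

### Limiting Overfitting

The notation in this subsection is local.

**Lemma 1.** *Let $(\mathbf z(t),u(t))_{t\in\mathbb Z}$ be a zero-mean stationary Gaussian process with $\mathbf z(t)\in\mathbb R^d$ and $\operatorname{Var}u(t)=1$. Suppose $u(t)$ is independent of $\{\mathbf z(t'):t'\le t\}\cup\{u(t'):t'<t\}$. Stack $K$ independent copies of times $1,\dots,\ell$ into $\mathbf Z\in\mathbb R^{n\times d}$ and $\mathbf u\in\mathbb R^n$, and let $\mathbf P$ project onto the columns of $\mathbf Z$. For $s>0$, with probability at least $1-e^{-s}$,*

$$\|\mathbf P\mathbf u\|^2\le C\big(d^2/K+d\log(2d)+s\big).$$

Two more lemmas are needed. Put $\Lambda(\mathbf y)=\exp(\frac12\mathbf u^T\mathbf y-\frac12\|\mathbf y\|^2)$ and $\mathbf V=\mathbf Z^T\mathbf Z$. For $\mathbf v\in\mathbb R^d$, let $Q(\mathbf v)$ be the sum of the $d\times d$ principal minors of $\operatorname{Cov}(\mathbf Z\mathbf v)$.

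**Lemma 2.** *If $n\ge8d$, then $\mathbb E\Lambda(\mathbf Z\mathbf v)\le20^{d/2}e^{16d^2/K}Q(\mathbf v)^{-1/2}$.*

*Proof:* Consider one trial first. Let $y(t)=\mathbf v^T\mathbf z(t)$, $\mathbf y=(y(1),\dots,y(\ell))^T$ and $\mathbf R=\operatorname{Cov}\mathbf y$. Let $\xi$ be independent standard Gaussian white noise. Let $\hat{\mathbf y}$ be the conditional mean of $\mathbf y$ given $\{y(t)+\xi(t):t\le0\}$, and put $\mathbf R_c=\operatorname{Cov}(\mathbf y-\hat{\mathbf y})$.

The absolutely continuous part of the spectrum of $y+\xi$ has density $f\ge1$ with respect to $d\omega/2\pi$. Let $\varphi=\int\log f\,d\omega/2\pi$, and let $h(w)=\sum_{k\ge0}h_kw^k$ be the outer function with $|h|^2=f$ on the unit circle. The Wold–Kolmogorov prediction formulas [20] give $h_0^2=e^\varphi$ and $\mathbf I+\mathbf R_c=\mathbf H\mathbf H^T$, where $\mathbf H=[h_{t-t'}]$ is lower triangular.

Since $\log f\ge0$, the Poisson formula gives
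$$\log|h(w)|\le\tfrac\varphi2\coth\tfrac\beta2\le\tfrac\varphi2+\tfrac\varphi\beta\qquad\text{for }|w|=e^{-\beta}.$$
Conjugating by $\operatorname{diag}(e^{-\beta t})$ shows that $\|\mathbf H\|\le e^{\beta\ell}\max_{|w|=e^{-\beta}}|h(w)|$. Optimizing over $\beta>0$ yields

$$\gamma:=\|\mathbf I+\mathbf R_c\|\le e^{\varphi+4\sqrt{\ell\varphi}},\qquad\det(\mathbf I+\mathbf R_c)=e^{\ell\varphi}.\tag{5}$$

Let $\mu_k$ be the eigenvalues of $\operatorname{Cov}\hat{\mathbf y}$ that exceed $4\gamma$, and let the columns of $\mathbf U$ be corresponding orthonormal eigenvectors. Put $\mathbf c=\mathbf U^T\hat{\mathbf y}$, $\mathbf y_0=\mathbf y-\mathbf U\mathbf c$ and $\mathbf R_0=\operatorname{Cov}\mathbf y_0$. Then $\mathbf c$ is independent of $(\mathbf u,\mathbf y_0)$, $\mathbf R_0\succeq\mathbf R_c$, and $\|\mathbf I+\mathbf R_0\|\le5\gamma$.

Write $(\mathbf u,\mathbf y,\hat{\mathbf y})$ as a linear function of a standard Gaussian vector $\mathbf g$, so that $\|\mathbf u\|\le\|\mathbf g\|$. Tilt the law of $\mathbf g$ by $\Lambda(\mathbf y)/\mathbb E\Lambda(\mathbf y)$. The tilted law is centered Gaussian with precision form

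$$\|\mathbf g\|^2-\mathbf u^T\mathbf y+\|\mathbf y\|^2\ge\tfrac12\big(\|\mathbf g\|^2+\|\mathbf y\|^2\big).$$

Also $\|\mathbf c\|\le\|\mathbf y\|+\sqrt{\gamma-1}\,\|\mathbf g\|$, so $\|\mathbf c\|^2\le\gamma(\|\mathbf g\|^2+\|\mathbf y\|^2)$. Hence the tilted covariance of $\mathbf c$ is at most $2\gamma\mathbf I$. The tilted density of $\mathbf c$ at zero equals its original density at zero times $\mathbb E\Lambda(\mathbf y_0)/\mathbb E\Lambda(\mathbf y)$. Therefore

$$\mathbb E\Lambda(\mathbf y)\le\mathbb E\Lambda(\mathbf y_0)\prod_k(2\gamma/\mu_k)^{1/2}.$$

The sequence $\mathbf y_0$ is predictable, so $\mathbb E\exp(\mathbf u^T\mathbf y_0-\frac12\|\mathbf y_0\|^2)=1$. By Cauchy–Schwarz,
$$\mathbb E\Lambda(\mathbf y_0)\le\big(\mathbb Ee^{-\|\mathbf y_0\|^2/2}\big)^{1/2}=\det(\mathbf I+\mathbf R_0)^{-1/4}.$$

Put $\epsilon=1/(20\gamma)$. Then $1+\epsilon\mu_k\le\mu_k/(2\gamma)$. The inequality $x\le(1+x)\log(1+x)$ gives $\det(\mathbf I+\epsilon\mathbf R_0)\le\det(\mathbf I+\mathbf R_0)^{1/4}$. Finally, $\det(\mathbf I+\epsilon\mathbf R)\le\det(\mathbf I+\epsilon\mathbf R_0)\prod_k(1+\epsilon\mu_k)$. Combining these bounds with (5),

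$$\mathbb E\Lambda(\mathbf y)\le\det(\mathbf I+\mathbf R_0)^{-1/8}\det(\mathbf I+\epsilon\mathbf R)^{-1/2}\le e^{-\ell\varphi/8}\det(\mathbf I+\epsilon\mathbf R)^{-1/2}.$$

Multiply over the trials and use $\det(\mathbf I+\epsilon\mathbf R)^K\ge\epsilon^dQ(\mathbf v)$:

$$\mathbb E\Lambda(\mathbf Z\mathbf v)\le20^{d/2}\exp\Big(-\frac{n\varphi}8+\frac{d\varphi}2+2d\sqrt{n\varphi/K}\Big)\,Q(\mathbf v)^{-1/2}.$$

Since $d\varphi/2\le n\varphi/16$, the exponent is at most $16d^2/K$. ∎

**Lemma 3.** *If $\mathbb E\det\mathbf V>0$, there is a finitely supported random real matrix $\mathbf B$ with $|\det\mathbf B|=1$ such that, for all $\mathbf v$,*

$$Q(\mathbf v)\ge(33d)^{-d}\ \mathbb E[\det\mathbf V]\ \mathbb E_{\mathbf B}\prod_{k=1}^d(\mathbf B\mathbf v)_k^2 .$$

*Proof:* By the spectral representation and Carathéodory's theorem, the covariance of the entries of $\mathbf Z$ is a finite sum $\sum_\nu(\boldsymbol\phi_\nu\boldsymbol\phi_\nu^*)\otimes(\boldsymbol\psi_\nu\boldsymbol\psi_\nu^*)$. Here $\boldsymbol\psi_\nu\in\mathbb C^d$, and $\boldsymbol\phi_\nu\in\mathbb C^n$ is a complex exponential on one trial and zero on the others.

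For a set $I$ of $d$ indices, let $G_I$ be the Gram determinant of $(\boldsymbol\phi_\nu)_{\nu\in I}$, and let $\Delta_I=|\det(\boldsymbol\psi_\nu)_{\nu\in I}|$. The Cauchy–Binet formula gives

$$Q(\mathbf v)=\sum_IG_I\prod_{\nu\in I}|\boldsymbol\psi_\nu^T\mathbf v|^2 .$$

By multilinearity, each $\boldsymbol\psi_\nu$ with $\nu\in I$ can be replaced by its real or imaginary part so that the determinant keeps magnitude at least $2^{-d}\Delta_I$. When $\Delta_I>0$, let $\mathbf B_I$ have these rows, rescaled so that $|\det\mathbf B_I|=1$. Put $M=\sum_IG_I\Delta_I^2$, and take $\mathbf B=\mathbf B_I$ with probability $G_I\Delta_I^2/M$. Then
$$Q(\mathbf v)\ge4^{-d}M\,\mathbb E_{\mathbf B}\prod_k(\mathbf B\mathbf v)_k^2.$$
It remains to prove $\mathbb E\det\mathbf V\le(e(d+2))^dM$, which also shows that $M>0$.

Let $\mathbf Z'$ be an independent copy of $\mathbf Z$. The matrix $\mathbf W=(\mathbf Z+\mathrm i\mathbf Z')/\sqrt2$ has the law of $\sum_\nu g_\nu\boldsymbol\phi_\nu\boldsymbol\psi_\nu^T$, where the $g_\nu$ are independent standard circular Gaussians. Products of the $g_\nu$ over distinct sets are orthonormal, so Cauchy–Binet gives $\mathbb E\det(\mathbf W^*\mathbf W)=M$.

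Each $d\times d$ minor of $\mathbf Z$ is a homogeneous polynomial $\sum_{|\mathbf k|=d}c_{\mathbf k}\mathbf g^{\mathbf k}$ in a standard Gaussian $\mathbf g\in\mathbb R^{d^2}$. The corresponding minor of $\mathbf W$ has mean square $\sum c_{\mathbf k}^2\mathbf k!$. By Cauchy–Schwarz, the square of the real minor is at most $(\sum c_{\mathbf k}^2\mathbf k!)\|\mathbf g\|^{2d}/d!$. Moreover, $\mathbb E\|\mathbf g\|^{2d}/d!\le(d^2+2d)^d/d!\le(e(d+2))^d$. Summing over minors finishes the proof. ∎

*Proof of Lemma 1:* Each minor of $\mathbf Z$ is either almost surely zero or almost surely nonzero. After deleting a fixed set of columns, we may thus assume that $\mathbf V$ is almost surely invertible. If $n<8d$, the chi-square bound for $\|\mathbf u\|^2$ suffices. Otherwise, it is enough to show that $\|\mathbf P\mathbf u\|^2\le Cs$ with probability at least $1-3e^{-s}$ whenever $s\ge d^2/K+d\log(2d)+1$.

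Let $\tilde{\mathbf v}=\mathbf V^{-1/2}\mathbf g$, where $\mathbf g$ is an independent standard Gaussian vector. For $\boldsymbol\beta\ne0$, the variable $\boldsymbol\beta^T\tilde{\mathbf v}$ is a standard normal times the square root of $\boldsymbol\beta^T\operatorname{adj}(\mathbf V)\boldsymbol\beta/\det\mathbf V$. The numerator and denominator are nonzero, nonnegative polynomials of degree at most $2d$ in Gaussian variables.

The Carbery–Wright inequality [21] states that a nonzero Gaussian polynomial $P$ of degree at most $k$ satisfies $\mathbb P(|P|\le\epsilon\,\mathbb E|P|)\le Ck\epsilon^{1/k}$. Together with Markov's inequality, it yields a number $\mu(\boldsymbol\beta)$ such that

$$\mathbb P\Big(\big|\log|\boldsymbol\beta^T\tilde{\mathbf v}|-\mu(\boldsymbol\beta)\big|>r\Big)\le Cd\,e^{-r/(4d)}.$$

Let $W_{\mathbf B}$ be the set of $\mathbf v$ satisfying $|\log|\boldsymbol\beta^T\mathbf v|-\mu(\boldsymbol\beta)|\le r$ for every row $\boldsymbol\beta^T$ of $\mathbf B$. Define the deterministic set $W=\{\mathbf v:\mathbb P_{\mathbf B}(\mathbf v\in W_{\mathbf B})\ge1/2\}$. Taking $r$ to be a large constant times $ds$ gives $\mathbb P(\tilde{\mathbf v}\notin W)\le e^{-6s}$.

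Put $Y=\prod_k|(\mathbf B\mathbf v)_k|$. For $\mathbf v\in W$, Hölder's inequality gives
$$\tfrac12\le(\mathbb E_{\mathbf B}Y^2)^{1/3}\big(\mathbb E_{\mathbf B}[1_{W_{\mathbf B}}(\mathbf v)/Y]\big)^{2/3}.$$
A change of variables gives $\int_{W_{\mathbf B}}d\mathbf v/Y=(4r)^d$. Hence $\int_W(\mathbb E_{\mathbf B}Y^2)^{-1/2}d\mathbf v\le3(4r)^d$. By Lemmas 2 and 3, and since $d\log s\le s+d\log d$,

$$\mathbb E\int_W\Lambda(\mathbf Z\mathbf v)\,d\mathbf v\le e^{Cs}(\mathbb E\det\mathbf V)^{-1/2}.$$

Apply Markov's inequality to this integral, to $\det\mathbf V$, and to $\mathbb P(\tilde{\mathbf v}\notin W\mid\mathbf Z)$. With probability at least $1-3e^{-s}$, the last quantity is at most $e^{-5s}$ and

$$e^{Cs}\ge\frac{(\det\mathbf V)^{1/2}}{(2\pi)^{d/2}}\int_W\Lambda(\mathbf Z\mathbf v)\,d\mathbf v=\mathbb E\big[1_W(\tilde{\mathbf v})\,e^{\mathbf u^T\mathbf Z\tilde{\mathbf v}/2}\mid\mathbf Z,\mathbf u\big].$$

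Given $(\mathbf Z,\mathbf u)$, the variable $\mathbf u^T\mathbf Z\tilde{\mathbf v}$ is $\mathcal N(0,\|\mathbf P\mathbf u\|^2)$. It is at least $\|\mathbf P\mathbf u\|\sqrt s$ with probability at least $e^{-3s}$. The right side is therefore at least $(e^{-3s}-e^{-5s})e^{\|\mathbf P\mathbf u\|\sqrt s/2}$, and so $\|\mathbf P\mathbf u\|\le C\sqrt s$. ∎

### Union Bound

Scale so that $\sigma=1$, and put $s=\log(4N^{m+1}/\delta)$. Let $\mathbf u$ stack the innovations of node $i$. For $j\ne i$, let $\mathbf u^{(j)}$ stack the errors in predicting $x_i(t)$ from the infinite past of all nodes except $j$, divided by $e^{F_{j\to i}/2}$. Both vectors are standard Gaussian.

Apply Lemma 1 to $\mathbf u$, with regressors consisting of the lags of $T\cup\{i\}$ and the true predictor $\mathbf a^T\mathbf z(t)$. For $T\not\ni j$, apply it also to $\mathbf u^{(j)}$, with the same lags and the infinite-past predictor that omits $j$. In both cases $d\le3mp$. Adding a regressor can only lower the residual sum of squares, so with $E=C\Psi_1$,

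$$\mathrm{RSS}(T)\ge\|\mathbf u\|^2-E,\qquad\mathrm{RSS}(T)\ge e^{F_{j\to i}}\big(\|\mathbf u^{(j)}\|^2-E\big)\quad(j\notin T).\tag{6}$$

Next, $\|\mathbf u\|^2-\|\mathbf u^{(j)}\|^2$ is a Gaussian quadratic form whose matrix $\mathbf M$ is a difference of two rank-$n$ projections. Corresponding entries of $\mathbf u$ and $\mathbf u^{(j)}$ have correlation $e^{-F_{j\to i}/2}$. Hence $\operatorname{tr}\mathbf M=0$, $\|\mathbf M\|\le1$ and $\operatorname{tr}\mathbf M^2\le2nF_{j\to i}$. Such a form exceeds $2\sqrt{s\operatorname{tr}\mathbf M^2}+2s\|\mathbf M\|$ with probability at most $e^{-s}$ [22]. Outside that event,

$$\|\mathbf u\|^2-\|\mathbf u^{(j)}\|^2\le nF_{j\to i}/4+10s.\tag{7}$$

There are at most $N^m$ sets $T$, and $n\ge C\Psi_1$. With probability at least $1-\delta$, all instances of (6) and (7) hold, and $\|\mathbf u\|^2$ and every $\|\mathbf u^{(j)}\|^2$ are at least $n/2\ge2E$.

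### Limiting False Positives and False Negatives

We always have $\mathrm{RSS}(\mathcal S_i)\le\|\mathbf u\|^2$. If $j\notin\mathcal S_i$, then (6) gives $\widehat F_{j\to i}\le-\log(1-2E/n)\le4E/n$. For any $j$, (6) and (7) give

$$\widehat F_{j\to i}\ge F_{j\to i}-\log\frac{\|\mathbf u\|^2}{\|\mathbf u^{(j)}\|^2}-\frac{4E}n\ge\frac{F_{j\to i}}2-\frac{20s+4E}n .$$

Theorem 1(a) follows. ∎

## Appendix B: Proof for Cross-Trial Balancing

Scale so that $\sigma=1$. Put $n'=K'\ell$, $\|\mathbf b\|_\Gamma^2=\operatorname{Var}(\mathbf b^T\mathbf z(t))$ and $\mathcal B=\{\mathbf b\in\mathcal V:\|\mathbf b\|_\Gamma\le1\}$. Six events are used below. The constants are chosen so that each fails with probability at most $\delta/6$.

### Norms on the Convex Hull

The matrix deviation inequality [23, Theorem 9.1.1] states that, for a standard Gaussian matrix $\mathbf G$ with $K'$ rows and a bounded set $A$,

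$$\mathbb E\sup_{\mathbf v\in A}\big|\|\mathbf G\mathbf v\|-\sqrt{K'}\|\mathbf v\|\big|\le C\,\mathbb E\sup_{\mathbf v\in A}|\mathbf g^T\mathbf v|,$$

where $\mathbf g$ is a standard Gaussian vector. The set $\mathcal V$ is a union of at most $N^{2m}$ subspaces of dimension at most $3mp$, and taking a convex hull does not change the right side. Since the rows of $\mathbf X_t$ are independent,

$$\Delta_t:=\sup_{\mathbf b\in\operatorname{conv}\mathcal B}\big|\|\mathbf X_t\mathbf b\|/\sqrt{K'}-\|\mathbf b\|_\Gamma\big|$$

has mean at most $C\sqrt{D/K}$.

Gaussian concentration gives $\mathbb Ee^{\beta(\Delta_t-\mathbb E\Delta_t)}\le e^{\beta^2/(2K')}$. By Jensen's inequality, the time average $\bar\Delta$ obeys the same bound, whatever the dependence across time. We may therefore assume that $\Delta_1$ for the first half, and $\bar\Delta$ for each half, are at most $\eta$. Since $K\ge CD$, we have $\eta\le1/4$. Then $\mathcal H\subseteq2\operatorname{conv}\mathcal B$, and for $\mathbf b\in\mathcal H$,

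$$\big|\|\mathbf b\|_*-\|\mathbf b\|_\Gamma\big|\le2\eta,\qquad\big|\|\mathbf X_t\mathbf b\|/\sqrt{K'}-\|\mathbf b\|_\Gamma\big|\le2\Delta_t.\tag{8}$$

### The Initial Fit

Let $\mathbf X$ and $\mathbf u$ stack the first half, and fix $\mathbf b\in\mathcal B$. Use the exponential martingale with Cauchy–Schwarz, and then Jensen's inequality over $t$. For $\beta^2\le1/(8\ell)$ this gives

$$\mathbb Ee^{\beta\mathbf u^T\mathbf X\mathbf b}\le\big(\mathbb Ee^{2\beta^2\|\mathbf X\mathbf b\|^2}\big)^{1/2}\le(1-4\beta^2\ell)^{-K'/4}\le e^{2\beta^2n'}.$$

Thus $\mathbb P(\mathbf u^T\mathbf X\mathbf b>3\sqrt{n's})\le e^{-s}$ for $s\le K'/8$. A union bound over $\frac12$-nets of the subspaces gives $\sup_{\mathcal B}|\mathbf u^T\mathbf X\mathbf b|\le C\sqrt{nD}$.

Now let $\mathbf d=\mathbf a-\hat{\mathbf a}\in\mathcal V$. The bound on $\bar\Delta$ and the optimality of $\hat{\mathbf a}$ give
$$(1-\eta)^2n'\|\mathbf d\|_\Gamma^2\le\|\mathbf X\mathbf d\|^2\le2|\mathbf u^T\mathbf X\mathbf d|.$$
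Hence $\|\mathbf d\|_*\le2\|\mathbf d\|_\Gamma\le C\sqrt{D/n}$. Also $\|\mathbf u\|^2-CD\le n'\hat\sigma^2\le\|\mathbf u\|^2$, so a chi-square bound gives $1/2\le\hat\sigma\le2$.

### Limiting False Positives

For $\boldsymbol\theta\in\Theta_j$ and $\mathbf b\in\mathcal H$, (8) gives

$$\min_{\|\mathbf w\|\le1}\big(\boldsymbol\theta^T\mathbf b_j-\mathbf w^T\mathbf X_t\mathbf b/\sqrt{K'}\big)\le4\eta+2\Delta_t .$$

By the minimax theorem and the symmetry of $\mathcal H$, the minimum of (2) is at most $4\eta+2\Delta_t$. With $\mathbf u_t$ denoting the second-half innovations at time $t$,

$$\hat g_j(\boldsymbol\theta)-\boldsymbol\theta^T\mathbf a_j=\frac1\ell\sum_t\Big(\frac{\mathbf w_t^T\mathbf X_t\mathbf d}{\sqrt{K'}}-\boldsymbol\theta^T\mathbf d_j\Big)+\frac1{\ell\sqrt{K'}}\sum_t\mathbf w_t^T\mathbf u_t .$$

The first term has magnitude at most $6\eta\|\mathbf d\|_*\le CD/\sqrt{nK}$. Given the first half, the second term is a martingale with conditionally Gaussian increments and total variance at most $1/n'$. A union bound over at most $N5^p$ pairs $(j,\boldsymbol\theta)$ gives

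$$|\hat g_j(\boldsymbol\theta)-\boldsymbol\theta^T\mathbf a_j|\le C\sqrt{\Psi_2/n}.\tag{9}$$

If $j\notin\mathcal S_i$, then $\mathbf a_j=0$, so $j$ is not reported when $C_1$ is large enough.

### Limiting False Negatives

Suppose $F_{j\to i}\ge F$. The residual of $\mathbf a^T\mathbf z(t)$ after projection on the past of all nodes except $j$ has variance $e^{F_{j\to i}}-1\ge F$. Let $r$ be this residual scaled to unit variance, and put $\boldsymbol\theta^*=\mathbb E[r\,\mathbf z_j(t)]$.

Since $r$ is uncorrelated with the other blocks of $\mathbf z(t)$, every $\mathbf b$ satisfies
$$\boldsymbol\theta^{*T}\mathbf b_j=\mathbb E[r\,\mathbf b^T\mathbf z(t)]\le\|\mathbf b\|_\Gamma.$$
By (8), $\boldsymbol\theta^*\in\Theta_j$. Moreover $\boldsymbol\theta^{*T}\mathbf a_j\ge\sqrt F$. The net property then gives $\max_{\mathcal N_j}\boldsymbol\theta^T\mathbf a_j\ge\sqrt F/2$. By (9), $j$ is reported when $n\ge C\Psi_2/F$. This proves Theorem 1(b). ∎

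## Appendix C: Proof of the Necessary Conditions

In every construction, $u_i$ is unit white noise independent of the other nodes, and unused nodes are independent white noises. Giving the procedure extra observations can only help it. Each trial has $\ell'=\ell+p\le2\ell$ time points.

Resolving strength $F$ with error $1/3$ requires total variation distance at least $1/3$ between any mixture of networks with $j\notin\mathcal S_i$ and any mixture with $F_{j\to i}\ge F$.

### A Single Parent

Let $x_i(t)=\sqrt{e^F-1}\,x_j(t-1)+u_i(t)$, where $j$ is uniform among $N-1$ unit white sources. Then $F_{j\to i}=F$, and the procedure must identify $j$. Given the sources, the data carry at most $K\ell'F/2\le nF$ nats about $j$. Fano's inequality gives $nF\ge\frac23\log(N-1)-\log2\ge c\log N$, since $N\ge8$.

### Slow Senders

For an integer $q\ge1$, put $\epsilon=\pi F/q$. Let $\tau$ be the stable AR($q$) process with spectral density

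$$g(\omega)=\Big(\frac{2e\,\epsilon^2}{\epsilon^2+4\sin^2(\omega/2)}\Big)^q .\tag{10}$$

Suppose $x_j=\tau$ is independent of the other senders, and $x_i(t)$ equals $\tau(t-1)+u_i(t)$ plus a filter of those senders. Since $g\ge e^q$ for $|\omega|\le\epsilon$, Kolmogorov's formula gives

$$F_{j\to i}=\int\log(1+g)\,\frac{d\omega}{2\pi}\ge F.$$

### Masking by Smooth Parents

Suppose $K\le mp/\log(2mp)$, and take $q=\lfloor(m-1)p/K\rfloor$. Then $q\ge1$ and $q\ge mp/(4K)\ge\frac14\log(2mp)$. In particular, $Kq\le e^{4q}$.

Compare the networks
$$x_i(t)=\theta\,\tau(t-1)+\sum_{k=1}^{m-1}\sum_{r=1}^pa_k(r)x_k(t-r)+u_i(t),\qquad\theta\in\{0,1\},$$
where $x_1,\dots,x_{m-1}$ are masking nodes and the $a_k(r)$ are independent $\mathcal N(0,A^2)$. Let $\mathbf X$ hold the lags of the masks, and $\boldsymbol\tau$ the values $\tau(t-1)$, at all $K\ell'$ observed times. Given the senders, the Kullback–Leibler divergence between the two mixtures is $\frac12\boldsymbol\tau^T(\mathbf I+A^2\mathbf X\mathbf X^T)^{-1}\boldsymbol\tau$. As $A\to\infty$, this decreases to $\frac12\operatorname{dist}(\boldsymbol\tau,\operatorname{span}\mathbf X)^2$.

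Let $\mathcal P$ be the space of vectors that are polynomials of degree less than $q$ on each trial. Put $\omega_0=2q/(e\ell')$. By Taylor's theorem, the squared distance on one trial from $e^{\mathrm i\omega t}$ to such polynomials is at most $\ell'\min\{1,(\omega/\omega_0)^{2q}\}$. Since $g(\omega)\le(4\epsilon/\omega)^{2q}$, integration gives

$$\mathbb E\operatorname{dist}(\boldsymbol\tau,\mathcal P)^2\le Kq\,(4\epsilon/\omega_0)^{2q}\le e^{4q}\,(35\ell F/q^2)^{2q}.$$

This is at most $0.01$ if $nF\le c\,m^2p^2/K$.

We now choose masks whose lags nearly span $\mathcal P$. Let $\zeta$ be a stationary Gaussian process on $\mathbb R$ with flat spectrum on $[-1,1]$. Its paths are smooth, and any finite set of its derivatives at zero has a joint density. In trial $b$, let mask $k$ be $\zeta_{kb}(ht)$, where the $\zeta_{kb}$ are independent copies of $\zeta$.

Taking divided differences, the lags of a mask span the same space as functions $f_{kb,r}(ht)$, $0\le r<p$. As $h\to0$, $f_{kb,r}\to\zeta_{kb}^{(r)}$ locally uniformly with all derivatives. Form the matrix $\mathbf M_h=[f_{kb,r}^{(a)}(0)]$, with rows $(b,a)$ for $0\le a<q$ and columns $(k,r)$. It converges to $[\zeta_{kb}^{(a+r)}(0)]$.

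This limit has full row rank almost surely. Indeed, its minors are polynomials in the derivatives. Setting $\zeta_{kb}^{(a)}(0)=1$ when $(b-1)q+(k-1)p+a=Kq-1$, and $0$ otherwise, makes its first $Kq$ columns a permutation matrix.

Given polynomials $\sum_{a<q}c_{ba}t^a/a!$, solve $\mathbf M_h\mathbf v=(h^{-a}c_{ba})$ with $\|\mathbf v\|=O(h^{1-q})$. The Taylor remainder is $O(h^q\|\mathbf v\|)=O(h)$. Thus every element of $\mathcal P$ is approached by $\operatorname{span}\mathbf X$.

By dominated convergence, the expected divergence is below $0.02$ for small $h$ and large $A$. Pinsker's inequality bounds the total variation distance by $0.1$. Hence $nF\ge c\,m^2p^2/K$ is necessary.

### Masking by an Unknown Subset

We may assume that $N$ exceeds a large constant, since otherwise the single-parent bound suffices. Take $q=2$ in (10). Then $\operatorname{Var}\tau(t)\le CF$ and $\operatorname{Var}(\tau(t)-\tau(t-1))\le CF^3$.

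Let $\xi$ be an independent AR(1) process with coefficient $1-F$ and variance $v=\sqrt{F(1+\ell F)/\ell}$. Let $\mathbf R_\tau$ and $\mathbf R_\xi$ be the covariance matrices on the window $-p\le t\le\ell$. The innovation variance of $\xi$ is at least $vF$. Whitening by its AR(1) filter gives $\operatorname{tr}(\mathbf R_\xi^{-1}\mathbf R_\tau)\le CF(1+\ell F)/v$. Therefore

$$J:=K\big[\operatorname{tr}\mathbf R_\xi+\operatorname{tr}(\mathbf R_\xi^{-1}\mathbf R_\tau)\big]\le CK\sqrt{\ell F(1+\ell F)}.\tag{11}$$

Define a reference law in which $x_j=\tau$ and $x_i(t)=\tau(t-1)+\xi(t-1)+u_i(t)$, with $\xi$ unobserved. Independently of these, there are two pools of $M=\lfloor(N-2)/2\rfloor$ nodes. Pool 1 consists of independent copies of $\xi$, and pool 0 of independent copies of $\tau+\xi$. For a set $S$ of $m-1$ nodes in one pool, let $s_S=\sum_{k\in S}x_k/\sqrt{m-1}$. Consider two mixtures.

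- **Connection present.** Draw $S$ uniformly from pool 1 and set $\xi=s_S$. Node $i$ has parents $S\cup\{j\}$, and $F_{j\to i}\ge F$.
- **Connection absent.** Draw $S$ uniformly from pool 0, set $\tau+\xi=s_S$, and draw $\tau$ from its conditional law given this whole path. The process is stationary Gaussian, and node $i$ has parents $S$.

Give the procedure the pools and $\mathbf Y=(x_j(t),x_i(t+1))$ on the window, in all trials. The marginal law of $\mathbf Y$, and that of the pools, are the same in all three cases. In either mixture, given $S$, the vector $\mathbf Y$ depends on the observed pools only through $s_S$ on the window.

Let $\rho_k$ be the canonical correlations between $\mathbf Y$ and $s_S$. Twice their mutual information is $-\sum_k\log(1-\rho_k^2)$. By the chain rule, this is at most

$$K\log\det(\mathbf I+\mathbf R_\xi^{-1}\mathbf R_\tau)+K\log\det(\mathbf I+\mathbf R_\xi)\le J,$$

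where the first term arises only when the connection is absent.

Let $\mathrm{LR}_S$ be the likelihood ratio with respect to the reference law. For $S,S'$ in the same pool, put $o=|S\cap S'|/(m-1)$. Mehler's expansion in Hermite polynomials gives, under the reference law,

$$\mathbb E[\mathrm{LR}_S\mathrm{LR}_{S'}]=\prod_k(1-o\rho_k^2)^{-1}\le\prod_k(1-\rho_k^2)^{-o}\le e^{oJ}.$$

The overlap is hypergeometric, so its moment generating function is at most the binomial one. Each mixture therefore satisfies $1+\chi^2\le\exp(m^2e^{J/(m-1)}/M)$.

If $J\le L/12$, this is at most $\exp(3N^{-1/6})$, because $m\le N^{1/3}$. For large $N$, both mixtures are then within $1/8$ of the reference law in total variation, and the procedure fails. Hence $J>L/12$. By (11), $nF(K+nF)\ge cL^2$, which gives $nF\ge cL^2/(K+L)$.

### Reduction to Finite Order

In each construction, the nodes other than $i$ form independent blocks of at most $m$ nodes, with nonsingular covariance on every finite window. A positive definite block Toeplitz covariance on a window is matched exactly by a stable finite-order MAR process [24].

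Replace every block that is not already autoregressive by such a process, matching on $\ell+2p$ consecutive times. The law of the data is unchanged. Whenever $j$ is a parent, it is autoregressive and independent of the other senders, so $F_{j\to i}$ is also unchanged. This proves Theorem 2. ∎

## Appendix D: Proofs of the Corollaries

*Corollary 1.* Constants here may depend on $\alpha$. Take $\delta=1/(3N)$, which permits a union bound over the nodes. The hypothesis gives $mp\log(2mp)\lesssim L$, $p\lesssim\log N$ and $D\asymp L$.

If $K\ge CD$, use Theorem 1(b), where $\Psi_2\lesssim\log N+L^2/(K+L)$. Otherwise use Theorem 1(a), where $\Psi_1\lesssim m^2p^2/K+L$ and $L\lesssim L^2/(K+L)$.

Necessity follows from Theorem 2. When $K>mp/\log(2mp)$, the term $m^2p^2/K$ is at most a constant times $\min(L,L^2/K)$ and needs no separate lower bound. ∎

*Corollary 2.* Let $\mathbf Y(t)$ be independent samples from the graphical model. Fix $i$, and put $x_i(t)=Y_i(t-1)$ and $x_k(t)=Y_k(t)$ for $k\ne i$. Then (1) holds with $p=1$, and $\mathcal S_i$ is the neighborhood of $i$. A partial correlation $\kappa_{ij}$ gives $F_{j\to i}=-\log(1-\kappa_{ij}^2)\ge\kappa_{ij}^2$.

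Three samples provide one trial with $\ell=1$. Apply Theorem 1(b) with $F=\kappa^2$, $n=K$ and $\delta=N^{-2}$, and take a union bound over $i$. ∎
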